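\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[theorem]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Pure Noise is Separable with as Few Cells as the Counting Bound Allows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min and Chung built shallow sigmoid networks that classify without error any data which $n$ linear projections split into single-class cells. The size of these networks is governed by the number of cells. This paper determines how small that number can be made when the data have no structure. For $p=\alpha d$ Gaussian points in $\R^d$ with random labels from $c$ classes, the minimum is $(1+o(1))c^\alpha/(e\alpha)^n$ whenever $\alpha\to\infty$ and $c^\alpha=o(d)$. Thus Cover's counting argument is exact for this model, including the constant, and each additional projection saves a factor of $e\alpha$. In particular, one projection with $k$ intervals stores $\log_2(ek\log_2k)+o(1)$ binary labels per input dimension, and the 2-layer network fits $p$ random labels with only $(1+o(1))p/\log_cp$ parameters.
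\end{abstract}

\section{Introduction}

One way to choose the size of a neural network is to read it off the geometry of the data. Min and Chung~\cite{mc} do this through a relaxed form of linear separability. If one projection splits data in $\R^d$ into $k$ intervals, each holding one of $c$ classes, their 2-layer sigmoid network classifies the data perfectly with $d+(c+1)k$ parameters. If $n$ projections with $k_1,\dots,k_n$ intervals are used, their 4-layer network has $\prod_sk_s$ neurons in its last hidden layer.

Every finite set of distinct labeled points is separable with enough intervals. How far these constructions can be pushed therefore depends on the best choice of projections and boundaries. This choice, and the treatment of general datasets, are left open in~\cite{mc}. We find the optimal number of cells for the standard model of unstructured data, namely $p=\alpha d$ Gaussian points with random labels. A fixed projection needs about $(1-1/c)p$ intervals. The best projection needs only $(1+o(1))c^\alpha/(e\alpha)$ (Sec.~\ref{sec:one}), and the best $n$ projections need $(1+o(1))c^\alpha/(e\alpha)^n$ cells (Sec.~\ref{sec:multi}).

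The lower bounds follow from the classical count of regions in a hyperplane arrangement. Our contribution is to attain that count. This requires two ideas. First, almost all boundaries are placed in a narrow window where the projected points are densest. Second, we apply the second moment method to regions of weight space, each represented by its lowest vertex, rather than to their volume, which would favor unusually large regions.

The result also bears on the Occam's razor argument recalled in~\cite{mc}. A network with a single projection and $o(p)$ parameters can fit $p$ labels that are pure noise. Hence separability of the distribution, as assumed in~\cite{mc}, cannot be replaced by separability of the sample together with a parameter count far below the sample size.

\subsection{Prior Work}

Cover~\cite{cover} showed that a hyperplane stores $2d$ random binary labels, which is the case $k=2$. The term $k$-separability is due to Duch~\cite{duch}. The closest earlier work for larger $k$ studies multilevel threshold functions and estimates their number~\cite{oa,nsz}. Such counts bound the capacity from above, as does the count of Mitchison and Durbin~\cite{md} for layered networks. They do not show that a typical labeling is realized. For the parity machine, a replica calculation~\cite{bhk} predicts that counting gives the right leading order.

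Benedetti et al.~\cite{swp} study a square-wave activation with $\pm1$ weights and show by a second moment argument that its capacity approaches the first moment bound of one label per weight. For real weights, Montanari and Zhou~\cite{mz} study the attainable empirical laws of projections of a Gaussian cloud. They give a conjectural Parisi formula and rigorous algorithmic inner bounds. See~\cite{ce} for an account of the 2026 results on the capacity and free energy of the spherical perceptron. That line of work fixes the constraint and the ratio $\alpha$. Here the boundaries are optimized, their number may grow almost linearly in $d$, and the capacity per dimension is found in closed form up to an additive $o(1)$. We are not aware of an earlier result of this precision. Finally, far fewer than $p/\log p$ parameters suffice for memorization when the depth grows~\cite{vys}, whereas the 2-layer network has one hidden layer with parallel weight vectors.

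Several devices in our proof are standard: counting regions by lowest vertices~\cite{mat}, the thickening argument behind the Kac--Rice formula~\cite{aw}, uniform dithering from lattice coding~\cite{zamir}, and Frieze's use of concentration to amplify a weak second moment bound~\cite{frieze}.

\section{Number of Intervals for Separation of Random Dataset}\label{sec:one}

Throughout, $x_1,\dots,x_p$ are independent $N(0,I_d)$ vectors, and the labels $y_i\in[1:c]$ are independent of them. The labels are called \emph{random} if they are also independent and uniform. We fix $c\ge2$, put $\alpha=p/d$, and let $d$ and $\alpha$ tend to infinity. Inequalities are meant for large $d$ and $\alpha$, and ``w.h.p.'' means with probability tending to one. An interval or cell is \emph{pure} if it holds points of at most one class.

\begin{definition}\label{def:one}
The dataset is $k$-separable with $\delta$-margin if there are a unit vector $a$ and $k-1$ boundaries in $\R$ such that every $a^Tx_i$ is farther than $\delta$ from each boundary and all $k$ intervals are pure. Let $K_1$ be the least $k$ for which this holds with some $\delta>0$.
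\end{definition}

This is the definition of~\cite{mc} applied to the empirical distribution, with the two end boundaries placed far away.

\begin{theorem}\label{thm:one}
{\it Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $c^\alpha=o(d)$ and the labels are random, then w.h.p. $K_1\ge(1-\epsilon)c^\alpha/(e\alpha)$.
\item[(ii)] If $\alpha=O(\log d)$, then for any labels the dataset is w.h.p. $k$-separable with $(\alpha^{-2}c^{-\alpha})$-margin for some $k\le(1+\epsilon)c^\alpha/(e\alpha)$.
\end{enumerate}}
\end{theorem}

We first develop the construction for (ii), with the labels fixed and $\alpha=O(\log d)$. Set
\begin{gather*}
\eta=1/\log\alpha,\qquad \theta=\Pp(|N(0,1)|<\eta)\sim2\eta/\sqrt{2\pi},\\
\nu=\alpha^{-20},\quad \omega=1-2\alpha^{-2},\quad
\Lambda=\lceil\alpha^2\rceil,\quad P=c\Lambda .
\end{gather*}
Note that $\nu d$ is much larger than $\sqrt p$. The construction has two versions, indexed by the fraction $q\in\{1,\theta\}$ of points that it classifies. The version $q=\theta$ is needed only in Sec.~\ref{sec:multi}. Define $R$ by
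\begin{equation}\label{eq:R}
2\eta R=(1+\epsilon)\,c^{q\alpha}/(e\alpha).
\end{equation}
Then $R$ exceeds every fixed power of $\alpha$, and $R\le c^\alpha/5$.

Let $D=d-1$ and write $x_i=(\xi_i,g_i)\in\R^D\times\R$. Let $X$ be the matrix with rows $\xi_i^T$, and put
\begin{align*}
A&=\{a\in\R^D:(1-1/D)R<\|a\|_2<R\},\\
W(a)&=\{i:|a^T\xi_i|<\eta R\}.
\end{align*}
We call $(-\eta R,\eta R)$ the \emph{window}. Inside it the labels will cycle through intervals of length $1$. If $q=1$, they cycle through intervals of length $\Lambda$ outside it. Accordingly, define the $P$-periodic sets
\[
G_i=y_i+c\Z+[-\tfrac\omega2,\tfrac\omega2],\qquad
H_i=\begin{cases}\Lambda G_i,&q=1,\\ \R,&q=\theta.\end{cases}
\]

Let $(\mathcal E_a)_{a\in A}$ be any jointly measurable family of events determined by $X$ with $\inf_a\Pp(\mathcal E_a)\to1$. In this section it may be taken trivial. Call $a\in A$ \emph{regular} if
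\begin{enumerate}
\item[(R1)] $\big||W(a)|-\theta p\big|\le\nu d$;
\item[(R2)] none of the numbers $|a^T\xi_i|$ equals $\eta R$, and at most $\nu d$ of them are within $\alpha^4$ of $\eta R$;
\item[(R3)] $\sum_i(a^T\xi_i)^2\,1\{|a^T\xi_i|>\alpha R/2\}\le\nu d$;
\item[(R4)] $\mathcal E_a$ holds.
\end{enumerate}
Each fixed $a\in A$ is regular w.h.p., uniformly in $a$. Indeed, $|W(a)|$ is binomial with mean $\theta p+O(\alpha)$. The count in (R2) and the sum in (R3) have expectations $O(p\alpha^4/R)$ and $O(pR^2e^{-\alpha^2/9})$, and both are $o(\nu d)$.

The main step is to solve the problem when each projected point receives an independent random shift.

\begin{lemma}\label{lem:cover}
{\it Let $U$ be the set of $u\in\R^p$ for which some regular $a\in A$ satisfies
\begin{equation}\label{eq:fit}
a^T\xi_i+u_i\in\begin{cases}G_i,&i\in W(a),\\H_i,&i\notin W(a).\end{cases}
\end{equation}
Then w.h.p. over $X$, the set $U$ occupies at least an $e^{-O(\nu d)}$ fraction of $[0,P)^p$.}
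\end{lemma}
\begin{IEEEproof}
We outline the argument here and give all details in the Appendix. A choice of one component of $G_i$ or $H_i$ for every $i$ defines a polyhedron of vectors $a$. We count the lowest vertices of these polyhedra. By \eqref{eq:R}, their expected number is about $(1+\epsilon)^D$. In the second moment, each vertex has only $e^{o(d)}$ very close neighbors, distant pairs are almost uncorrelated, and the remaining pairs are negligible.
\end{IEEEproof}

To remove the shift we use the theorem of Kashin~\cite{kashin} and Garnaev and Gluskin~\cite{gg} in its Gaussian form (see~\cite[Ch.~9--10]{fr}). Let $\bar X$ be the $p\times d$ matrix with rows $x_i^T$. The theorem states that w.h.p. every $\lambda$ with $\bar X^T\lambda=0$ satisfies $\|\lambda\|_2\le C\sqrt{\log(e\alpha)/d}\,\|\lambda\|_1$, where $C$ is an absolute constant. By duality, on this event
\begin{equation}\label{eq:kgg}
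\min_{z\in\R^d}\|v-\bar Xz\|_\infty\le C\sqrt{\frac{\log(e\alpha)}d}\,\|v\|_2
\quad\text{for all }v\in\R^p.
\end{equation}

\begin{lemma}\label{lem:real}
{\it W.h.p. there are a regular $a\in A$, a unit projection vector in $\R^d$, and boundaries forming $(1+\epsilon+o(1))c^{q\alpha}/(e\alpha)$ intervals with margin $\alpha^{-2}c^{-\alpha}$, such that:
\begin{enumerate}
\item[(i)] if $q=1$, all intervals are pure;
\item[(ii)] if $q=\theta$, the bounded intervals are pure and together hold exactly the points indexed by $W(a)$.
\end{enumerate}}
\end{lemma}
\begin{IEEEproof}
Take as boundaries $\pm\eta R$ and the points of $\Z+\frac12$ in the window. If $q=1$, add the points of $\Lambda(\Z+\frac12)$ with absolute value in $(\eta R,\alpha R)$. Since $\alpha/\Lambda=o(\eta)$, there are $(1+o(1))2\eta R$ intervals.

The unused coordinates $g=(g_1,\dots,g_p)$ supply the shift. By Poisson summation, the density of $\alpha^3g_i$ modulo $P$, relative to the uniform law, is at least
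\[
1-2\sum_{j\ge1}e^{-2\pi^2j^2\alpha^6/P^2}\ge1-e^{-\alpha}.
\]
The set $U$ is periodic and depends only on $X$. Lemma~\ref{lem:cover} therefore gives $\Pp(\alpha^3g\in U\mid X)\ge e^{-O(\nu d)}$ w.h.p. Gaussian concentration, in the form $\Pp(g\in B)\,\Pp(\operatorname{dist}(g,B)\ge t)\le e^{-t^2/4}$, now shows that w.h.p. some $u\in U$ satisfies
\begin{equation}\label{eq:close}
\|u-\alpha^3g\|_2^2=O(\alpha^6\nu d).
\end{equation}
Fix such a $u$ and a regular $a$ satisfying \eqref{eq:fit}. By Markov's inequality we may also assume $\sum_ig_i^2\,1\{|g_i|>\alpha/4\}\le\nu d$.

Call $i$ \emph{exceptional} if it is counted in (R2) or (R3), or $|g_i|>\alpha/4$, or $|u_i-\alpha^3g_i|>\alpha^3$. There are $O(\nu d)$ exceptional indices. We assign a target $t_i^*$ to every index.
\begin{itemize}
\item If $i$ is not exceptional, let $t_i^*=a^T\xi_i+u_i$. Here $|u_i|\le\alpha^4/2$.
\item If $i\in W(a)$ is exceptional, choose $t_i^*\in y_i+c\Z$ with $|t_i^*|\le\eta R-1$, as close to $a^T\xi_i$ as possible.
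\item If $i\notin W(a)$ is exceptional, choose $t_i^*\in\Lambda(y_i+c\Z)$ with $\eta R+1\le|t_i^*|\le\alpha R-1$, again as close as possible.
\end{itemize}
All targets lie in $(-\alpha R,\alpha R)$, at distance at least $\alpha^{-2}$ from the boundaries. A target is in the window exactly when $i\in W(a)$. It then belongs to $G_i$, and otherwise to $H_i$. Hence the targets have property (i) or (ii).

For exceptional $i$, the distance $|t_i^*-a^T\xi_i|$ is at most $2P$ if $|a^T\xi_i|\le\alpha R/2$, and at most $2|a^T\xi_i|$ otherwise. Let $v_i=t_i^*-a^T\xi_i-\alpha^3g_i$. From \eqref{eq:close}, (R3) and the bound on $g$, we get $\|v\|_2^2=O(\alpha^8\nu d)=O(\alpha^{-12}d)$. By \eqref{eq:kgg}, some $z$ satisfies $\|v-\bar Xz\|_\infty<\alpha^{-2}/2$. The vector $\bar a=(a,\alpha^3)+z$ thus projects each $x_i$ to within $\alpha^{-2}/2$ of its target.

W.h.p. the least singular value of $\bar X$ is at least $\sqrt p/2$. Then $\|z\|_2\le1$, so $0<\|\bar a\|_2\le2R$. Dividing $\bar a$ and the boundaries by $\|\bar a\|_2$ gives margin at least $\alpha^{-2}/(4R)>\alpha^{-2}c^{-\alpha}$.
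\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:one}]
Part (ii) is Lemma~\ref{lem:real} with $q=1$ and $\epsilon/2$ in place of $\epsilon$.

For (i), the assignment of points to $k$ intervals is determined by the signs of fewer than $pk$ linear forms $a^Tx_i-b_j$ in fewer than $d+k$ variables. Recall that $N$ hyperplanes cut $\R^l$ into at most $(eN/l)^l$ regions when $N\ge l$. Hence the number of assignments is at most
\begin{equation}\label{eq:count}
\left(\frac{epk}{d+k}\right)^{d+k}\le(e\alpha k)^{d+k}.
\end{equation}
Each assignment accounts for at most $c^k$ labelings. Take $k=\lfloor(1-\epsilon)c^\alpha/(e\alpha)\rfloor$. The fraction of $k$-separable labelings is at most
\[
c^{k-p}\big((1-\epsilon)c^\alpha\big)^{d+k}\le(1-\epsilon)^dc^{(\alpha+1)k}.
\]
This tends to zero because $\alpha k\le c^\alpha=o(d)$.
\end{IEEEproof}

The condition $c^\alpha=o(d)$ covers essentially the whole range in which $o(p)$ intervals suffice. It holds for $\alpha\le(1-\epsilon)\log_cp$. If instead $\alpha\ge(1+\epsilon)\log_cp$, projections produce at most $(ep^2/d)^d\le c^{p/(1+\epsilon)+o(p)}$ orderings of the points. Each ordering accounts for at most $\binom{p-1}{k-1}c^k$ labelings, so w.h.p. $K_1=\Omega(p)$ for random labels.

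Solving $k=c^\alpha/(e\alpha)$ for $\alpha$ gives an analogue of Cover's theorem for many thresholds.

\begin{corollary}
{\it Let $k\to\infty$ with $k\log k=o(d)$, and fix $\gamma\ne0$. If
\[
p/d=\log_c(ek\log_ck)+\gamma+o(1),
\]
then the probability that random labels are $k$-separable tends to $1$ for $\gamma<0$ and to $0$ for $\gamma>0$.}
\end{corollary}

We can also optimize the parameter count of the 2-layer network over the number of input coordinates it reads.

\begin{corollary}
{\it Consider $p$ randomly labeled Gaussian points of dimension at least $p$. Let $K_1(d)$ be the value of $K_1$ for their first $d$ coordinates. Then w.h.p.
\[
\min_d\big(d+(c+1)K_1(d)\big)=(1+o(1))\,p/\log_cp.
\]}
\end{corollary}
\begin{IEEEproof}
Take $d=\lceil p/(\log_cp-3\log_c\log p)\rceil$. Then $c^\alpha\le p/\log^3p$, so $K_1(d)=o(d)$ by Thm.~\ref{thm:one}(ii). Conversely, by the left side of \eqref{eq:count}, each of the at most $p^2$ pairs with $d+k\le(1-\epsilon)p/\log_cp$ accounts for at most $c^k(ep)^{d+k}\le c^{(1-\epsilon+o(1))p}$ labelings.
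\end{IEEEproof}

\section{Extension to Multiple Projections}\label{sec:multi}

We now allow $n$ projection vectors, as in the 4-layer network of~\cite{mc}.

\begin{definition}
The dataset is $(k_1,\dots,k_n)$-separable if there are unit vectors $a_1,\dots,a_n$, with $k_s-1$ boundaries for $a_s$, such that no projected point lies on a boundary and all $\prod_sk_s$ cells are pure. Let $K_n$ be the least possible value of $\prod_sk_s$.
\end{definition}

The construction works in sequence. The first projection classifies only the points in its window and passes the others on. Since the window holds a vanishing fraction of the data, every projection still has about $\alpha d$ points to choose from, and each gains the full factor $e\alpha$. The points that are passed on depend on the first projection. Condition (R4) handles this dependence.

\begin{theorem}\label{thm:multi}
{\it Fix $n\ge1$ and $\epsilon\in(0,1)$.
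\begin{enumerate}
\item[(i)] If $c^\alpha=o(d)$ and the labels are random, then w.h.p. $K_n\ge(1-\epsilon)c^\alpha/(e\alpha)^n$.
\item[(ii)] If $\alpha=O(\log d)$, then for any labels w.h.p. $K_n\le(1+\epsilon)c^\alpha/(e\alpha)^n$.
\end{enumerate}}
\end{theorem}
\begin{IEEEproof}
(i) Let $K=(1-\epsilon)c^\alpha/(e\alpha)^n$. There are at most $K^n$ tuples with $\prod_sk_s\le K$. By \eqref{eq:count}, each accounts for at most
\[
c^K\prod_s(e\alpha k_s)^{d+K}\le c^K\big((1-\epsilon)c^\alpha\big)^{d+K}
\]
labelings. Thus $\Pp(K_n\le K)\le(1-\epsilon)^de^{O(\alpha K)}\to0$.

(ii) We use induction on $n$, starting from Thm.~\ref{thm:one}. Since the statement holds for every sequence of labelings, its probability bound is uniform in the labels. Let $n\ge2$ and put
\[
p'=\lfloor(1-\theta)p+\nu d\rfloor,\quad
\alpha'=\frac{p'}{d-2}=(1-\theta)\alpha+o(1).
\]
Take $q=\theta$. For $a\in A$, project the points $\xi_i$ with $i\notin W(a)$ onto $a^\perp\subset\R^D$. Let $\mathcal E_a$ be the event that these points, with their labels, can be separated by $n-1$ projections with at most $(1+\epsilon)c^{\alpha'}/(e\alpha')^{n-1}$ cells.

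For fixed $a$, the set $W(a)$ is determined by $Xa$. Given $Xa$, the projected points are independent standard Gaussian vectors of dimension $d-2$. Under (R1) there are at most $p'$ of them, and we may add independent points to reach exactly $p'$. The induction hypothesis gives $\inf_a\Pp(\mathcal E_a)\to1$.

Apply Lemma~\ref{lem:real} with this family. It provides a first projection and a vector $a$ for which $\mathcal E_a$ holds. Take the other $n-1$ projections from $\mathcal E_a$, viewed as vectors in $\R^d$. Move their boundaries slightly, if necessary, so that no point indexed by $W(a)$ lies on one. A cell whose first interval is bounded is pure by Lemma~\ref{lem:real}. Every other cell holds only points outside $W(a)$, so it is pure by $\mathcal E_a$. Since $\theta\to0$, the number of cells is at most
\[
(1+\epsilon+o(1))^2\frac{c^{\theta\alpha}}{e\alpha}\cdot\frac{c^{\alpha'}}{(e\alpha')^{n-1}}
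=(1+\epsilon+o(1))^2\frac{c^\alpha}{(e\alpha)^n}.
\]
Replacing $\epsilon$ by $\epsilon/3$ completes the induction.
\end{IEEEproof}

\begin{corollary}
{\it For random labels and $c^\alpha=o(d)$, the best choice of $n$ projections and boundaries in the 4-layer construction of~\cite{mc} gives, w.h.p., a last hidden layer of $(1+o(1))c^\alpha/(e\alpha)^n$ neurons.}
\end{corollary}

\section{Conclusion}

We determined the number of cells that a fixed number of projections needs to separate a randomly labeled Gaussian dataset. It equals the counting bound up to a factor $1+o(1)$, which fixes how far the constructions of~\cite{mc} can be compressed on such data by choosing the projections. The result is asymptotic in $\alpha$, and we did not optimize the rate of convergence. The proof shows only that good projections exist. How closely a polynomial-time algorithm can approach the bound, and whether the constant is the same for non-Gaussian inputs, are not addressed here.

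\appendix
\section*{Proof of Lemma~\ref{lem:cover}}

Let $u$ be uniform on $[0,P)^p$ and independent of $X$, and write $t_i(a)=a^T\xi_i+u_i$. The set $G_i$ has density $\omega/c$ in $\R$. Let $h$ be the density of $H_i$, so $h=\omega/c$ if $q=1$ and $h=1$ if $q=\theta$. Put
\begin{gather*}
M=\lfloor\theta p+\nu d\rfloor,\qquad \tau=D/M\sim1/(\theta\alpha),\\
\Delta=(D/e)^{D/2}e^{-\nu d},\qquad Q=(c/\omega)^{qp+\nu d}.
\end{gather*}
Then $Q^{1/D}\sim c^{q\alpha}$, and for both values of $q$,
\begin{equation}\label{eq:Q}
(c/\omega)^{j}h^{j-p}\le Q\quad\text{for }j\le M.
\end{equation}

\emph{Step 1: Corners.}
For $S\subset[1:p]$ with $|S|=D$, let $X_S$ be the corresponding square submatrix of $X$. Almost surely it is invertible, and the solution of $X_S^T\lambda=(1,0,\dots,0)^T$ has no zero entry. Let $s(S)\in\{\pm1\}^S$ be the sign vector of $\lambda$. Call $(a,S)$ a \emph{corner} if $a$ is regular, $S\subset W(a)$, $|S|=D$, $|\det X_S|\ge\Delta$, and
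\begin{itemize}
\item $t_i(a)\in y_i-s_i(S)\omega/2+c\Z$ for $i\in S$;
\item $t_i(a)$ is in the interior of $G_i$ for $i\in W(a)\setminus S$;
\item $t_i(a)$ is in the interior of $H_i$ for $i\notin W(a)$.
\end{itemize}
There are finitely many corners, and $u\in U$ if there is one.

Given a corner, let $J_i$ be the component of $G_i$ (for $i\in W(a)$) or of $H_i$ (otherwise) that contains $t_i(a)$. Suppose $t_i(a')\in J_i$ for all $i$. The first coordinate of $a'-a$ is $\sum_{i\in S}\lambda_i\xi_i^T(a'-a)$. All terms are nonnegative, and they all vanish only if $a'=a$. So $a$ is the unique minimizer of the first coordinate on this polyhedron. Also $a$ determines $S$. Hence the list $(J_i)$ determines the corner.

Writing $W=W(a)$, give each corner the weight
\[
w(a,S)=\frac{\tau^D(1-\tau)^{|W|-D}\,c^D(c/\omega)^{|W|-D}h^{|W|-p}}{\vol(A)\,|\det X_S|},
\]
and let $Z$ be the total weight of all corners. By (R1),
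\[
\tau^D(1-\tau)^{|W|-D}\le(e\theta\alpha)^{-D}e^{o(d)}.
\]
The shell $A$ has at least half the volume of the ball of radius $R$, so Stirling's formula gives $\Delta\vol(A)=(\sqrt{2\pi}R)^De^{o(d)}$. Since $\sqrt{2\pi}\,\theta\sim2\eta$, \eqref{eq:R} and \eqref{eq:Q} yield
\begin{equation}\label{eq:w}
w(a,S)\le\left(\frac{c^{q\alpha}}{e\alpha\cdot2\eta R}\right)^De^{o(d)}=(1+\epsilon)^{-D}e^{o(d)}.
\end{equation}

\emph{Step 2: First moment.}
Fix $X$ and $S$. The vectors $a$ that satisfy the equations indexed by $S$ form a uniformly shifted lattice of covolume $c^D/|\det X_S|$. Given $u_S$, each of them satisfies the other conditions on $t_i(a)$ with probability $(\omega/c)^{|W|-D}h^{p-|W|}$. Therefore
\begin{equation}\label{eq:first}
\E_uZ=\int_{a\text{ regular}}N(a)\,\tau^D(1-\tau)^{|W(a)|-D}\frac{da}{\vol(A)},
\end{equation}
where $N(a)$ counts the $D$-subsets $S\subset W(a)$ with $|\det X_S|\ge\Delta$.

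Fix $a$, condition on $W(a)$, and let $S\subset W(a)$. By rotation invariance and Gram--Schmidt orthogonalization, $|\det X_S|$ is distributed as
\[
\frac{\|X_Sa\|_2}{\|a\|_2}\prod_{j=1}^{D-1}\chi_j
\]
with independent chi variables $\chi_j$. The first factor is at least $\eta/d$ w.h.p., as one coordinate already shows. The variable $\log\chi_j$ has mean $\frac12\log j+O(1/j)$ and variance $O(1/j)$. Hence $|\det X_S|\ge\Delta$ w.h.p. By Markov's inequality, applied first over $S$ and then over $a$, w.h.p. at least half of $A$ consists of regular $a$ with $N(a)\ge\frac12\binom{|W(a)|}D$.

Let $\beta_j=\binom jD\tau^D(1-\tau)^{j-D}$. Since $D$ is the mode of the binomial law with parameters $M$ and $\tau$, we have $\beta_M\ge1/(M+1)$. Also $\beta_{j-1}/\beta_j\ge1-D/j\ge\frac12$ for $j\ge2D$. Regular $a$ have $M-2\nu d\le|W(a)|\le M$. Thus \eqref{eq:first} gives, w.h.p.,
\begin{equation}\label{eq:m1}
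e^{-O(\nu d)}\le\E_uZ\le1.
\end{equation}

\emph{Step 3: Close pairs.}
Let $r_0=\alpha^{-3/4}$. W.h.p. the operator norm of $X$ is at most $2\sqrt p$. Assume this, and fix a corner $(a,S)$. For a corner $(a',S')$ with $\|a'-a\|_2\le r_0$, the vector $v=X(a'-a)$ has $\|v\|_2^2\le4d/\sqrt\alpha$.

Distinct components of $G_i$, or of $H_i$, are more than $1$ apart. So if $|v_i|<1$ and $i$ is not counted in (R2) for $a$, both corners have the same $J_i$. Put $\ell_i=0$ for these $i$. For any other $i$, the interval $J_i$ of $a'$ is determined by $\lfloor v_i\rfloor$ and by whether $i\in W(a')$. Encode this pair by a positive integer $\ell_i\le4|v_i|+6$. By Step~1, the vector $\ell$ determines $(a',S')$, and
\[
\sum_i\ell_i\le10\|v\|_2^2+10\nu d\le L:=\lceil50d/\sqrt\alpha\rceil.
\]
There are at most $\binom{p+L}L=\exp(O(d\log\alpha/\sqrt\alpha))=e^{o(d)}$ such vectors. By \eqref{eq:w}, the corners within $r_0$ of $a$ have total weight at most $1$. Consequently
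\begin{equation}\label{eq:split}
Z^2\le Z+Z',
\end{equation}
where $Z'$ is the sum of $w(a,S)w(a',S')$ over ordered pairs of corners with $\|a-a'\|_2>r_0$.

\emph{Step 4: Thickening.}
For $0<\zeta<1$, define $f_i^0,f_i^+,f_i^-$ as follows. If $i\in W(a)$, let
\begin{align*}
f_i^0(a)&=(1-\tau)(c/\omega)\,1\{t_i(a)\in G_i\},\\
f_i^\pm(a)&=\frac{\tau c}{2\zeta}\,1\{\operatorname{dist}(t_i(a),y_i\mp\tfrac\omega2+c\Z)<\zeta\}.
\end{align*}
If $i\notin W(a)$, let $f_i^0(a)=h^{-1}1\{t_i(a)\in H_i\}$ and $f_i^\pm(a)=0$. The averages of $(f_i^0,f_i^\pm)$ over $u_i$ are $(1-\tau,\tau)$ in the first case and $(1,0)$ in the second. Put
\[
F(a)=1\{|W(a)|\le M\}\sum_{|S|=D}\ \prod_{i\in S}f_i^{s_i(S)}(a)\prod_{i\notin S}f_i^0(a).
\]
Let $(a,S)$ be a corner. For small $\zeta$, the set $\{a':\|X_S(a'-a)\|_\infty<\zeta\}$ lies in $A$. On this set $W(a')=W(a)$ by (R2), and the term of $F$ indexed by $S$ is constant with integral $\vol(A)\,w(a,S)$. These sets are eventually disjoint for distinct corners. Fatou's lemma gives
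\begin{equation}\label{eq:fatou}
\E Z'\le\liminf_{\zeta\to0}\iint\E[F(a)F(a')]\,\frac{da\,da'}{\vol(A)^2},
\end{equation}
where the integral is over $a,a'\in A$ with $r:=\|a'-a\|_2>r_0$, and $\E$ averages over both $X$ and $u$. We bound the integrand uniformly in $\zeta$. Put $z=a'-a$ and $v_i=z^T\xi_i$. Then $v_i$ has law $N(0,r^2)$ and $t_i(a')=t_i(a)+v_i$.

\emph{Step 5: Distant pairs, $r>\alpha^{23}$.}
Let $\Pi$ be the orthogonal projection onto $z^\perp$, and condition on $X\Pi$. The pairs $(v_i,u_i)$ remain independent, with unchanged laws.

The signs $s(S)$ are not determined by $X\Pi$, but few values are possible. The vector $\lambda$ of Step~1 solves $(X_S\Pi)^T\lambda=\Pi(1,0,\dots,0)^T$, a system of rank $D-1$. So $\lambda$ lies on a line determined by $X\Pi$, and $s(S)$ belongs to a known set of at most $D+1$ sign vectors. We bound $F(a)$ and $F(a')$ by summing over this set for each $S$ and dropping the restriction on $|W|$. Every resulting term of $F(a)F(a')$ is a product of independent factors $f_i^\sigma(a)f_i^{\sigma'}(a')$ with $\sigma,\sigma'\in\{0,+,-\}$.

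Fix $i$. Both $a^T\xi_i$ and $a'^T\xi_i$ are affine functions of $v_i$. Hence $\R$ splits into at most five intervals $I$ on which the memberships of $i$ in $W(a)$ and $W(a')$ are constant. For $v_i\in I$, let $\mu_I^\sigma$ and $\tilde\mu_I^{\sigma'}$ be the averages of $f_i^\sigma(a)$ and $f_i^{\sigma'}(a')$ over $u_i$. The average of their product agrees on $I$ with a nonnegative $P$-periodic function of $v_i$ whose mean is $\mu_I^\sigma\tilde\mu_I^{\sigma'}$.

The density of $v_i$, multiplied by $1_I$, has total variation less than $1/r$. Bounding it by its supremum on each period gives
\[
\E[f_i^\sigma(a)f_i^{\sigma'}(a')\mid X\Pi]
\le\sum_I\mu_I^\sigma\tilde\mu_I^{\sigma'}\Big(\Pp(v_i\in I)+\frac Pr\Big).
\]
The right side does not distinguish $+$ from $-$. Since $\mu_I^0+\mu_I^+=\tilde\mu_I^0+\tilde\mu_I^+=1$, its sum over $\sigma,\sigma'\in\{0,+\}$ is at most $1+5P/r$. Extending the sums over $S$ and $S'$ to all subsets of $[1:p]$, we obtain
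\begin{equation}\label{eq:far}
\E[F(a)F(a')]\le(D+1)^2(1+5P/r)^p\le e^{O(\nu d)}.
\end{equation}

\emph{Step 6: Intermediate pairs, $r_0<r\le\alpha^{23}$.}
Here we sum over all signs and do not condition. Let $\psi_i^\sigma=(\omega/c)f_i^\sigma(a)$ if $i\in W(a)$, and $\psi_i^\sigma=hf_i^\sigma(a)$ otherwise. Let $\psi_i=\sum_\sigma\psi_i^\sigma$ and $f_i'=\sum_\sigma f_i^\sigma(a')$. By \eqref{eq:Q} and independence,
\begin{equation}\label{eq:prod}
\E[F(a)F(a')]\le Q\prod_i\E[\psi_if_i'].
\end{equation}
We use two estimates. First, $\tau\,\Pp(i\in W(a))=O(1/\alpha)$, and likewise for $a'$. Second, the density of $v_i$ modulo $c$ is at most $1/c+1/(\sqrt{2\pi}r)\le1/r_0$. Since $f_i^0\le c/\omega$, and $t_i(a)$ modulo $c$ is uniform and independent of $\xi_i$, these give
\begin{align*}
\E f_i'&\le1+O(1/\alpha),\\
\E[\psi_i^\pm f_i^0(a')]&=O(1/\alpha),\\
\E[\psi_i^\pm f_i^\pm(a')]&\le c\tau^2/r_0=O(1/\alpha),
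\end{align*}
for all choices of signs. Next, $\psi_i^0\le1$, and $\psi_i^0=0$ when $i\in W(a)$ and $t_i(a)\notin G_i$. Thus
\[
\E[\psi_i^0f_i']\le\E f_i'-\E\big[1\{i\in W(a),\,t_i(a)\notin G_i\}f_i^0(a')\big].
\]
Let $b=\eta r_0/12$. Let $B$ be the event that $i\in W(a)\cap W(a')$ and $\operatorname{dist}(v_i,c\Z)\ge b$. As $R/r$ exceeds every fixed power of $\alpha$,
\begin{align*}
\Pp(B)&\ge\Pp(|a^T\xi_i|<\tfrac{\eta R}2)-\Pp(|v_i|\ge\tfrac{\eta R}2)-2b/r_0\\
&\ge\eta/3-\eta/6=\eta/6.
\end{align*}
Modulo $c$, the set $G_i$ is an arc of length $\omega<c/2$. On $B$, shifting it by $v_i$ moves a part of length at least $b$ outside it. So the subtracted expectation is at least $\Pp(B)\,b/2\ge\eta^2r_0/144$. Altogether,
\[
\E[\psi_if_i']\le1-\eta^2r_0/144+O(1/\alpha)\le1-\alpha^{-4/5}.
\]
By \eqref{eq:prod}, $\E[F(a)F(a')]\le Qe^{-\alpha^{1/5}d}$. The pairs with $r\le\alpha^{23}$ form at most a $2(\alpha^{23}/R)^D$ fraction of $A\times A$, and $Q^{1/D}/R=O(\alpha)$ by \eqref{eq:R}. Their contribution to \eqref{eq:fatou} is therefore at most
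\begin{equation}\label{eq:mid}
\exp\big(O(d\log\alpha)-\alpha^{1/5}d\big)\le1.
\end{equation}

\emph{Step 7: Conclusion.}
By \eqref{eq:fatou}, \eqref{eq:far} and \eqref{eq:mid}, $\E Z'\le e^{O(\nu d)}$. Markov's inequality gives $\E_uZ'\le e^{O(\nu d)}$ w.h.p. over $X$, with a larger constant. Combining this with \eqref{eq:m1}, \eqref{eq:split} and the Cauchy--Schwarz inequality, w.h.p.
\[
\Pp_u(u\in U)\ge\Pp_u(Z>0)\ge\frac{(\E_uZ)^2}{\E_uZ+\E_uZ'}\ge e^{-O(\nu d)}.
\]
This proves the lemma.\hfill\IEEEQED

\end{document}
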